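\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}[1]{\langle #1\rangle}

\title{Quadratic Word Equations with One Extra Occurrence:\\
Reduction from General Word Equations and Exponential Nielsen Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word equation is quadratic if no variable occurs more than twice, and a
side is linear if no variable is repeated in it. Yonemoto proved that
quadratic equations with a linear side have Nielsen graphs of polynomial
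diameter, so that their satisfiability is in NP. We show that appending a
single variable occurrence to the linear side already gives the full
complexity of word equations. Every word equation reduces in polynomial
time to one equation $U=Vz$ over two letters, where $z$ is a variable and
$U=V$ is quadratic with $V$ linear. In particular, general word equations
are no harder than single equations in which one variable occurs three
times and all others at most twice. We also construct satisfiable
equations of this form, of size $N$ over $O(N)$ letters, all of whose
accepting Nielsen paths have length $2^{\Omega(N)}$. Finally, we consider
equations with a linear side that need not be quadratic. Polynomial
diameter and NP membership persist if the variables of the linear side
occur at most once on the other side. If they may occur there twice,
shortest accepting paths can be exponentially long.
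\end{abstract}

\section{Introduction}\label{sec:introduction}

Given two words $U$ and $V$ made of constants and variables, the word
equation $U=V$ asks for words of constants that, substituted for the
variables, make $U$ and $V$ identical. We allow the empty word as a value
and impose no side constraints. Satisfiability is
decidable~\cite{makanin} and lies in PSPACE~\cite{plandowski,jez}. It is
NP-hard and has long been conjectured to be in NP. The conjecture would
follow from a bound of the form $2^{N^{O(1)}}$ on the length of a shortest
solution of an equation of size $N$~\cite{plandowski_rytter}.

\paragraph{Occurrence restrictions and known bounds.}
One approach to the conjecture is to prove it for larger and larger
classes defined by counting occurrences. An equation is \emph{quadratic}
if no variable has more than two occurrences in it. A side is
\emph{linear} if no variable is repeated in that side, and an equation
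with two linear sides is \emph{regular}. Satisfiability is NP-hard for
quadratic equations~\cite{robson_diekert} and even for regular
ones~\cite{hardness_simple}. Day and Manea~\cite{day_manea} placed regular
equations in NP by showing that their Nielsen graphs have polynomial
diameter. Yonemoto~\cite{yonemoto} extended this to quadratic equations
with one linear side, with diameter $O(N^{12})$.

That extension tolerates any number of repeated variables on one side,
because they cause only linearly many exceptional steps along a Nielsen
path. One might expect a single repetition on the linear side to be at
least as easy to absorb. We show that it is not.
Table~\ref{tab:results} lists the known and new bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
Class & Satisfiability & Accepting paths & Reference\\
\midrule
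Regular & NP-complete & $O(N^{12})$ & \cite{hardness_simple,day_manea}\\
Quadratic, $V$ linear & NP-complete & $O(N^{12})$ & \cite{yonemoto}\\
\textbf{The same, with one variable appended to $V$}
 & \textbf{as hard as general} & $2^{\Omega(N)}$
 & Theorems~\ref{thm:main}, \ref{thm:paths}\\
$V$ linear, its variables at most once in $U$
 & NP-complete & $O(N^{24})$ & Theorem~\ref{thm:linear}(1)\\
$V$ linear, its variables at most twice in $U$
 & NP-hard, in PSPACE & $2^{\Omega(N)}$ & Theorem~\ref{thm:linear}(2)\\
\bottomrule
\end{tabularx}
\caption{Single equations $U=V$ of size $N$. The third column bounds the
worst-case length of a shortest accepting Nielsen path. The two lower
bounds use alphabets of size $O(N)$. The complexity entry in the last row
is inherited from~\cite{hardness_simple,plandowski}.}
\label{tab:results}
\end{table}

\paragraph{One extra occurrence.}
We call an equation a \emph{one-occurrence extension} if it has the form
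$U=Vz$, where $z$ is a variable and $U=V$ is quadratic with $V$ linear.
Deleting its last symbol gives an equation in Yonemoto's class. The
variable $z$ occurs at most three times, and every other variable at most
twice. For a satisfiable equation $E$, let $\lambda(E)$ be the least
length of the common value of its two sides under a solution.

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that converts any word equation $E$
of size $N$ into a one-occurrence extension $E'$ over the alphabet
$\{0,1\}$ such that $E'$ is satisfiable if and only if $E$ is. When they
are satisfiable,
\[
 \lambda(E)\le\lambda(E')\le N^{O(1)}(\lambda(E)+1).
\]
\end{theorem}

\begin{corollary}\label{cor:np}
Satisfiability of one-occurrence extensions is in NP if and only if
satisfiability of all word equations is in NP. Likewise, shortest
solutions have length at most $2^{N^{O(1)}}$ for all satisfiable
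one-occurrence extensions if and only if they do for all satisfiable word
equations.
\end{corollary}

The corollary is immediate from the theorem. Thus the NP bound
of~\cite{yonemoto} cannot be extended by one arbitrary variable occurrence
without proving the general conjecture. The same holds for any NP bound
for all quadratic equations.

\paragraph{Why one occurrence is enough.}
Our equation has the shape
\[
 \beta\,z\,\widetilde\alpha=z\,\gamma\,z .
\]
The words $\beta$ and $\gamma$ always have values of equal length, so the
equation splits into $\beta z=z\gamma$ and $\widetilde\alpha=z$. The first
part is regular. It forces the value of $z$, after some letters are
identified, to be a power with exponent at least a prescribed number $K$.
The second part therefore winds the quadratic word $\widetilde\alpha$ at
least $K$ times around one period. A factor of the period can then be read
many times, each time by new variables.

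The difficulty is to make these readings land in the same place, since any
separator letter may also appear inside the value of a variable. We put
\emph{rulers} between the readings. A ruler is a factor with a partner
that differs from it exactly at the constants. Periodicity prevents every
part of the word from being much longer than intended. The total length is
at least $K$ periods, so no ruler can be much shorter than intended
either. We then show that all sufficiently long rulers mark the same
positions of the period.

\paragraph{Length of accepting paths.}
For the method of~\cite{day_manea,yonemoto}, we obtain an unconditional
lower bound. That the Nielsen graph of a non-quadratic equation can be
infinite is easy to see: $ax=xx$ reaches $ax=xa^ix$ for all $i$. This
alone would be harmless, because an NP certificate needs only one short
accepting path. The next theorem shows that there may be none.

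\begin{theorem}\label{thm:paths}
For every $r\ge1$ there is a satisfiable one-occurrence extension of size
$O(r)$, over an alphabet of size $O(r)$, in which every accepting Nielsen
path has length at least $2^{r+1}$.
\end{theorem}

\paragraph{Equations with a linear side.}
We also determine how far quadraticity can be relaxed if the linear side
is kept. Variables absent from that side may be repeated freely. For the
variables present in it, the bound of one occurrence on the other side
cannot be raised to two.

\begin{theorem}\label{thm:linear}
Consider equations $U=V$ in which $V$ is linear.
\begin{enumerate}
\item[(1)] If each variable of $V$ occurs at most once in $U$, then the
Nielsen graph is finite and has diameter $O(N^{24})$, where $N=|U|+|V|$.
Satisfiability of such equations is NP-complete.
\item[(2)] For every $r\ge1$ there is a satisfiable equation of size
$6r+10$, over $r+3$ letters, with $V$ linear and each variable at most
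twice in $U$, in which every accepting Nielsen path has length at
least~$2^r$.
\end{enumerate}
\end{theorem}

\paragraph{Related work.}
It is standard that \emph{systems} with at most three occurrences of each
variable are as hard as general word equations: one renames the
occurrences apart and adds equalities between the copies. That reduction
leaves an unbounded number of variables with three occurrences, and the
usual way of merging a system into one equation multiplies occurrences
further. We know of no earlier reduction that bounds the number of
non-quadratic variables. In the opposite direction, certain equations with
only one repeated variable are solvable in polynomial
time~\cite{hardness_simple}.

Several of our ingredients have precedents. Aligning two words by pairs of
different letters is familiar from the work of Karhum\"aki, Mignosi, and
Plandowski on expressibility~\cite{kmp}. Day, Manea, and
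Nowotka~\cite{hardness_simple} use regular equations whose sides list the
same variables between different constants, as $\beta$ and $\gamma$ do.
Their Proposition~1 gives equations with exponentially long shortest
solutions and three occurrences of every variable. Our doubling words are
modelled on it. Long solutions do not by themselves imply long Nielsen
paths, since substitutions can be nested, so we need a further argument.
Theorem~\ref{thm:linear}(1) follows the proof in~\cite{yonemoto} with a
different potential. Saarela~\cite{saarela} connects word equations with
the problem of mapping a word to a power by a nonperiodic morphism,
without a bound on occurrences.

\paragraph{Organization.}
After the definitions in Section~\ref{sec:preliminaries},
Section~\ref{sec:main} gives the construction, deduces
Theorem~\ref{thm:main} from three lemmas, and proves them.
Theorems~\ref{thm:paths} and~\ref{thm:linear} are proved in
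Sections~\ref{sec:paths} and~\ref{sec:linear}.
Section~\ref{sec:conclusion} lists the cases that we do not settle.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Words}
We write $\eps$ for the empty word and $|w|$ for the length of $w$.
Positions are numbered from $0$, and $w[p,q)$ is the factor occupying
positions $p,\dots,q-1$. The \emph{periodic extension} of a nonempty word
$C$ is the word $W$, indexed by $\mathbb Z$, with $W[q]=C[q\bmod |C|]$.
All factors of $W$ of length $|C|$ contain each letter equally often.

\subsection{Word equations}
Let $\Sigma$ be an alphabet of constants and $X$ a disjoint set of
variables. An equation $E=(U,V)$, or $U=V$, consists of two words over
$\Sigma\cup X$, and its size is $|U|+|V|$. An \emph{assignment} $h$ gives
each variable a word of constants as its value and acts on words as a
morphism fixing the constants. It is a \emph{solution} if $h(U)=h(V)$.
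Letters absent from $E$ can be deleted from any solution, so neither
satisfiability nor $\lambda(E)$ depends on the ambient alphabet.

Under an assignment $h$, the \emph{position} of a symbol occurrence in a
word is the length of the image of the prefix before it. A variable has
\emph{type} $(i,j)$ if it occurs $i$ times on the left side and $j$ times
on the right. Variables of type $(1,1)$ are \emph{shared}.

\subsection{Nielsen transformations}
We use the rules of~\cite[Section~2.3]{yonemoto}, which
follow~\cite{lin_majumdar} and make sense for arbitrary equations.
\begin{enumerate}
\item \textbf{Erasure.} A variable that begins one of the sides is deleted
everywhere.
\item \textbf{Cancellation.} A symbol that begins both sides is removed
from the front of each.
\item \textbf{Prefix extension.} If one side begins with a variable $x$
and the other with a symbol $y\ne x$, then every $x$ is replaced by $yx$,
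and the first $y$ of each side is removed.
\end{enumerate}
In each case a substitution $\sigma$, possibly the identity, is applied,
and a common prefix of length at most one is then removed.

\subsection{Paths and acceptance}
The \emph{Nielsen graph} of $E$ has the equations reachable from $E$ as
vertices and the rule applications as edges. Its \emph{diameter} is the
largest distance from a vertex to a vertex reachable from it. A path from
$E$ is \emph{accepting} if it ends at $(\eps,\eps)$. The following
standard fact does not need quadraticity.

\begin{lemma}\label{lem:acceptance}
A word equation is satisfiable if and only if it has an accepting path.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:acceptance}]
If a step uses $\sigma$ and $h$ solves the resulting equation, then
$h\circ\sigma$ solves the original one. Conversely, let $h$ solve
$(U,V)\ne(\eps,\eps)$. If a leading variable has empty value, erase it.
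Otherwise both sides are nonempty. Cancel their first symbols if these are
equal. If they differ, one is a variable $x$ whose value begins with the
value of the other symbol $y$, and we apply $x\mapsto yx$. In each case
$h$ induces a solution of the new equation, and $|h(U)|$ plus the number
of variables decreases.
\end{proof}

\section{Proof of the main theorem}\label{sec:main}

\subsection{Proof outline}\label{sec:outline}
We pass through systems in which the only objects used more than twice are
certain registers.

\begin{definition}[Register systems]\label{def:register}
A \emph{register system} $\mathcal R$ has registers $0,\dots,n-1$ and
\emph{tests} $(i_1,H_1),\dots,(i_m,H_m)$, where $n,m\ge1$, each $i_j$ is a
register, and $H_j\in(\Sigma\cup X)^*$. A \emph{solution} consists of
words $v_0,\dots,v_{n-1}$ and an assignment $h$ with $h(H_j)=v_{i_j}$ for
all $j$.

Put $M=3n$, and let $a_0,\dots,a_{M-1}$ be new constants, called
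\emph{markers}, with subscripts read modulo $M$. A variable with exactly
two occurrences is \emph{anchored} if these are immediately preceded by
two different constants, or immediately followed by two different
constants. The system is \emph{anchored} if each of its variables occurs
exactly twice in the list of words $a_{i_j}H_ja_{i_j+1}$, $1\le j\le m$,
and is anchored there.
\end{definition}

Fix an anchored system $\mathcal R$, and put
\[
 k=2M(m+2)+\sum_{j=1}^m|H_j|,\qquad
 \omega=(k+1)(m+1)+1,\qquad T=2M\omega,\qquad K=4\omega .
\]
We call the integers $0,\dots,T-1$ \emph{slots}. With $i_0=i_{m+1}=0$, let
\[
 t_j=2M(k+1)j+i_j\qquad(0\le j\le m+1).
\]
Thus $t_j\equiv i_j\pmod M$ and $t_{m+1}=T-2M$.

For $1\le j\le m$, let $F_{t_j}=H_j$, and let $\bar F_{t_j}$ be obtained
from $H_j$ by replacing each variable $x$ with a new variable $\bar x$.
For every other slot $t$, let $F_t=\bar F_t=y_t$ be a new variable. Define
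\begin{equation}\label{eq:alpha}
 \alpha=\Bigl(\prod_{t=0}^{T-1}a_tF_t\Bigr)
        \Bigl(\prod_{t=0}^{T-1}a_t\bar F_{t-n}\Bigr),
\end{equation}
where the subscripts of $\bar F$ are read modulo $T$. We refer to the two
products as the \emph{halves} of $\alpha$. The markers of $\alpha$ spell
$(a_0\cdots a_{M-1})^K$.

Every variable of $\alpha$ occurs exactly twice and is anchored in
$\alpha$. Indeed, $y_t$ is preceded once by $a_t$ and once by $a_{t+n}$.
The word $H_j$ stands between $a_{i_j}$ and $a_{i_j+1}$, and its copy
stands between the markers whose subscripts are larger by $n$.

Take new constants $c_0,\dots,c_K$ and new variables $z,w_0,\dots,w_K$.
Let
\[
 \beta=c_0w_0\,c_1w_1\cdots c_Kw_K,\qquad
 \gamma=c_Kw_0\,c_0w_1\cdots c_{K-1}w_K .
\]
Let $\widetilde\alpha$ be $\alpha$ with its $K$ occurrences of $a_0$
replaced, from left to right, by $c_0,\dots,c_{K-1}$. Let $\pi$ be the
morphism that sends every $c_i$ to $a_0$ and fixes all other letters. The
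equation of $\mathcal R$ is
\[
 E_{\mathcal R}:\qquad \beta\,z\,\widetilde\alpha=z\,\gamma\,z .
\]
It is a one-occurrence extension of size $O(T)=O(nmk)$. Since
$|h(\beta)|=|h(\gamma)|$ for every assignment $h$, it is equivalent to the
pair of equations $\beta z=z\gamma$ and $\widetilde\alpha=z$.

The first lemma says that solutions of $\mathcal R$ carry over.

\begin{lemma}\label{lem:complete}
If $\mathcal R$ has a solution whose register values have length at most
$L$, then $E_{\mathcal R}$ is satisfiable, with a solution under which its
sides have length at most $(3K+1)M(L+1)$. If all register and variable
values in the former solution are nonempty, so are all values in the
latter.
\end{lemma}

The other two lemmas describe an arbitrary solution of $E_{\mathcal R}$.

\begin{lemma}\label{lem:power}
Let $h$ be a solution of $\beta z=z\gamma$ over any alphabet, and let
$g=\gcd(|h(\beta)|,|h(z)|)$. Then $\pi(h(z))=C^\rho$ for a word $C$ of
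length $g$ and an integer $\rho\ge K$.
\end{lemma}

\begin{lemma}\label{lem:rigid}
Let $f$ be an assignment with $f(\alpha)=C^\rho$, where $\rho\ge K$, and
let $g=|C|$.
\begin{enumerate}
\item[(1)] Every variable $x$ of $\alpha$ satisfies $|f(x)|\le g-2$.
\item[(2)] There are integers $p_0<p_1<\dots<p_M=p_0+g$ such that, for
$1\le j\le m$, the markers just before and just after $F_{t_j}=H_j$ in the
first half of $\alpha$ have positions congruent modulo $g$ to $p_{i_j}$
and $p_{i_j+1}$, respectively.
\end{enumerate}
\end{lemma}

The three lemmas are proved in
Subsections~\ref{sec:complete}--\ref{sec:rigid}. We first use them to
prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $E\ne(\eps,\eps)$ and that $\Sigma$ consists of the
constants of $E$.

\emph{The register system.}
Take a register $[s]$ for each symbol $s$ of $E$. For each side
separately, take a register $\reg P$ for each of its prefixes $P$,
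including the empty one. Identify the registers of the two full sides.
There are $n\ge2$ registers. With a new constant $\#$, the tests are:
\begin{enumerate}
\item[(i)] $([c],\#c\#)$ for each constant $c\in\Sigma$;
\item[(ii)] $(\reg\eps,\#\#)$ for the empty prefix of each side;
\item[(iii)] for each nonempty prefix $Ps$ of a side, with last symbol
$s$, the three tests
\[
 (\reg{Ps},\,xx'),\qquad(\reg P,\,x\#),\qquad([s],\,\#x'),
\]
where $x,x'$ are new variables used only in these tests.
\end{enumerate}
The three registers in (iii) are distinct. Hence the two occurrences of
$x$ follow different markers, and the two occurrences of $x'$ precede
different markers. The resulting system $\mathcal R$ is anchored and has
$O(N)$ registers and tests, so $E_{\mathcal R}$ can be built in polynomial
time.

\emph{From $E$ to $E_{\mathcal R}$.}
Let $h$ be a shortest solution of $E$. Give $[s]$ the value $\#h(s)\#$ and
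$\reg P$ the value $\#h(P)\#$. In (iii), give $x$ the value $\#h(P)$ and
$x'$ the value $h(s)\#$. This solves $\mathcal R$ with nonempty values of
length at most $\lambda(E)+2$. By Lemma~\ref{lem:complete},
$E_{\mathcal R}$ has a solution with nonempty values and with sides of
length $N^{O(1)}(\lambda(E)+1)$.

\emph{From $E_{\mathcal R}$ to $E$.}
Let $h$ solve $E_{\mathcal R}$ and put $f=\pi\circ h$. By
Lemma~\ref{lem:power},
\[
 f(\alpha)=\pi(h(\widetilde\alpha))=\pi(h(z))=C^\rho
 \qquad\text{with }\rho\ge K .
\]
Let $W$ be the periodic extension of $C$, and take $g$ and
$p_0,\dots,p_M$ from Lemma~\ref{lem:rigid}. Put $u_i=W[p_i+1,p_{i+1})$.
These words have total length $g-M$, and $g\ge M\ge6$. By
Lemma~\ref{lem:rigid}(2), the words $f(H_j)$ and $u_{i_j}$ start at
congruent positions of $W$ and have congruent lengths. Therefore
\begin{equation}\label{eq:short}
 |f(H_j)|<g\quad\Longrightarrow\quad f(H_j)=u_{i_j}.
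\end{equation}
This applies to the tests (i) and (ii). By Lemma~\ref{lem:rigid}(1), it
also applies to the last two tests in (iii), so $f(x)\#=u_{\reg P}$ and
$\#f(x')=u_{[s]}$. Since $\reg P\ne[s]$, we obtain
$|f(xx')|\le|u_{\reg P}|+|u_{[s]}|<g$. Thus \eqref{eq:short} applies to
every test.

Let $\eta$ delete all letters outside $\Sigma$. The tests now give
\[
 \eta(u_{[c]})=c,\qquad\eta(u_{\reg\eps})=\eps,\qquad
 \eta(u_{\reg{Ps}})=\eta(u_{\reg P})\,\eta(u_{[s]}).
\]
By induction on $P$, the assignment $s\mapsto\eta(u_{[s]})$ sends each
prefix $P$ to $\eta(u_{\reg P})$. The two full sides share a register, so
this assignment solves $E$. Moreover, $\lambda(E)<g\le|h(z)|$.

\emph{Two letters.}
We finish with a standard encoding. List the constants of
$E_{\mathcal R}$ as $e_1,\dots,e_q$. Obtain $E'$ by replacing each $e_i$
with $01^i$ and each variable $x$ with $0x$. Then $E'$ is again a
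one-occurrence extension. Given a solution of $E_{\mathcal R}$ with
nonempty values, encode each value and drop its first $0$. This solves
$E'$ and increases the length of the sides by a factor of at most $q+1$.

Conversely, let $h'$ solve $E'$. Each word $0h'(x)$ lies in the free
monoid with basis $\{01^i:i\ge0\}$. Apply the morphism on this monoid that
sends $01^i$ to $e_i$ for $1\le i\le q$ and erases the other basis
elements. The images of the words $0h'(x)$ solve $E_{\mathcal R}$, and the
sides do not get longer. Both inequalities of the theorem follow.
\end{proof}

\subsection{Constructing solutions}\label{sec:complete}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $v_0,\dots,v_{n-1}$ and $h$ solve $\mathcal R$, and read the
subscripts of $v$ modulo $n$. Set $h(\bar x)=h(x)$ and $h(y_t)=v_t$. Since
$n$ divides $M$ and $T$, we have $h(F_t)=h(\bar F_{t-n})=v_t$ for all $t$.
With $w=v_0a_1v_1\cdots a_{M-1}v_{M-1}$, this gives
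\[
 h(\widetilde\alpha)=c_0w\,c_1w\cdots c_{K-1}w .
\]
Let $h(z)$ be this word, and let $h(w_i)=w$ for all $i$. Then
$h(\beta)=h(z)c_Kw$ and $h(\gamma)=c_Kw\,h(z)$, so
$h(\beta z)=h(z\gamma)$. Each side of $E_{\mathcal R}$ has length
$(3K+1)(|w|+1)$, and $|w|+1\le M(L+1)$. The claim about nonempty values is
clear from these choices.
\end{proof}

\subsection{Forcing a high power}\label{sec:power}
The word $\gamma$ changes each constant $c_i$ of $\beta$ into its cyclic
predecessor. Following one position through all these changes requires
many trips around the value of $\beta$.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Put $p=|h(\beta)|$ and $d=|h(z)|$, and let $B$ be the periodic extension
of $h(\beta)$. The word $h(\beta z)=h(z\gamma)$ has $h(z)$ both as a
prefix and as a suffix, so it has period $p$. Hence $h(z)=B[0,d)$ and
$h(\gamma)=B[d,d+p)$.

Let $0=q_0<q_1<\dots<q_K<p$ be the positions of the constants
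$c_0,\dots,c_K$ of $\beta$. Comparing $h(\beta)$ with $h(\gamma)$ shows
that $B[q+d]=B[q]$ unless $q\equiv q_i\pmod p$ for some $i$. In that case
\[
 B[q]=c_i,\qquad B[q+d]=c_{i-1},
\]
where $c_{-1}=c_K$. In particular $d>0$. The word $\pi(B)$ has periods $p$
and $d$, and so has period $g$. Thus $\pi(h(z))=C^{d/g}$ with $|C|=g$. It
remains to show that $d/g\ge K$.

Consider the letters of $B$ at the positions
\[
 d,\ 2d,\ \dots,\ (p/g)d=(d/g)p .
\]
The first is $c_K$ and the last is $c_0$. From one position to the next,
the letter $c_i$ either stays the same or becomes $c_{i-1}$, and it
changes only at a position congruent to $q_i$ modulo $p$. Hence there are
positions
\[
 0<r_K<r_{K-1}<\dots<r_1<(d/g)p,\qquad r_i\equiv q_i\pmod p .
\]
Their remainders $q_K>q_{K-1}>\dots>q_1$ decrease, so their quotients
$\lfloor r_i/p\rfloor$ strictly increase along this list. These are $K$
distinct integers in $\{0,\dots,d/g-1\}$.
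\end{proof}

\subsection{Locating the tests}\label{sec:rigid}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $W$ be the periodic extension of $C$, so that $f(\alpha)=W[0,\rho g)$.

\noindent(1) Suppose that $|f(x)|\ge g-1$ and that the two occurrences of
$x$ are followed by different constants. Append each of these constants to
the last $g-1$ letters of $f(x)$. We get two factors of $W$ of length $g$
with different letter counts, which is impossible. The case of different
preceding constants is symmetric.

\noindent(2) For an integer $d$, call $q$ a \emph{$d$-mismatch} if
$W[q]\ne W[q+d]$. It has \emph{kind} $t\in\mathbb Z/M\mathbb Z$ if
$W[q]=a_t$ and $W[q+d]=a_{t+n}$. Both notions depend only on $q$ modulo
$g$. Call $d$ \emph{exact} if the $d$-mismatches form exactly $M$ residue
classes modulo $g$, one of each kind.

\emph{Step 1: all exact integers have the same mismatches.}
Let $d$ and $d'$ be exact, and let $q$ be a $d$-mismatch of kind $t$.
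Suppose that $q$ is not a $d'$-mismatch, so that $W[q+d']=a_t$. The
integer $d'$ has mismatches and hence is not a multiple of $g$. The only
$d$-mismatches carrying the letter $a_t$ are congruent to $q$. Therefore
$q+d'$ is not a $d$-mismatch, and
\[
 W[q+d+d']=a_t .
\]
On the other hand, $W[q+d]=a_{t+n}$. So $q+d$ is a $d'$-mismatch, and
exactness of $d'$ gives $W[q+d+d']=a_{t+2n}$. Since $M=3n$, we have
$a_{t+2n}\ne a_t$, a contradiction.

\emph{Step 2: rulers and windows.}
Let $P_t$ be the position of the marker that precedes $F_t$ in the first
half of $\alpha$. For $0\le j\le m$, \emph{ruler} $j$ is the factor
\[
 a_{t_j+1}\,y_{t_j+1}\,a_{t_j+2}\cdots y_{t_{j+1}-1}\,a_{t_{j+1}}
\]
of the first half. Because $t_{j+1}+n<T$, the second half contains the
same factor with $n$ added to the subscript of each marker. Let $d_j$ be
the distance from the start of the ruler to the start of this partner.
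Within the image of ruler $j$, the $d_j$-mismatches are exactly the
positions $P_t$, and $P_t$ has kind $t$.

Divide the slots into $\omega$ consecutive \emph{windows} of $2M$ slots,
numbered from $0$. The $m+2$ windows whose numbers are multiples of $k+1$
are \emph{special}. They contain all the slots $t_j$. The other windows
are \emph{plain}. Each ruler contains exactly $k$ plain windows, together
with the marker following each of them.

Consider a plain window of ruler $j$ with first slot $t$, and call
$P_{t+2M}-P_t$ its \emph{length}. The only $d_j$-mismatches of kind $0$
from $P_t$ to $P_{t+2M}$ are $P_t$, $P_{t+M}$, and $P_{t+2M}$. But $P_t+g$
and $P_{t+M}+g$ are also $d_j$-mismatches of kind $0$. It follows that
\[
 P_{t+M}-P_t\le g,\qquad P_{t+2M}-P_{t+M}\le g,
\]
so the window has length at most $2g$. Call it \emph{long} if its length
exceeds $g$. In that case $P_t+g$ lies strictly between $P_t$ and
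$P_{t+2M}$, and so equals $P_{t+M}$. The $d_j$-mismatches in one full
period are then $P_t,\dots,P_{t+M-1}$. Hence $d_j$ is exact whenever ruler
$j$ has a long window.

\emph{Step 3: every ruler has a long window.}
By \eqref{eq:alpha},
\[
 |f(\alpha)|=\sum_{t=0}^{T-1}\bigl(2+|f(F_t)|+|f(\bar F_t)|\bigr).
\]
The slots of a plain window contribute twice its length. By (1), a slot
holding $y_t$ contributes at most $2g$, and a slot holding $H_j$
contributes at most $2g(1+|H_j|)$. There are $2M(m+2)$ slots in special
windows, so by the choice of $k$ they contribute at most $2kg$ in total.

Suppose that some ruler has no long window. Its plain windows contribute
at most $2kg$, and those of each of the other $m$ rulers contribute at
most $4kg$. Then
\[
 |f(\alpha)|\le2kg+2kg+4kmg=4k(m+1)g<4\omega g=Kg,
\]
contrary to $\rho\ge K$.

\emph{Step 4: the positions.}
By Steps 1--3, the integers $d_0,\dots,d_m$ are exact and have the same
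mismatches. Choose a long window, with first slot $t$, and put
$p_i=P_{t+i}$ for $0\le i\le M$. Then $p_M=p_0+g$, and each common
mismatch carrying the letter $a_i$ is congruent to $p_i$. The marker just
before $H_j$ is $a_{i_j}$ and belongs to ruler $j-1$. The marker just
after it is $a_{i_j+1}$ and belongs to ruler $j$. Both stand at common
mismatches, which proves (2).
\end{proof}

\section{Length of accepting paths}\label{sec:paths}

One Nielsen step can create or erase many symbols, but it removes at most
one constant from each side. To prove Theorem~\ref{thm:paths}, we show
that every accepting path visits an equation with exponentially many
constants. The first lemma stops a path at a chosen place and masks, with
a new letter $\diamond$, the letters that have not yet been written out as
constants.

\begin{lemma}\label{lem:snapshot}
Suppose that $U=V$ has an accepting path of length $\ell$, and let $U'$ be
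a prefix of $U$. There are a solution $h$ and an assignment $h^\diamond$
over $\Sigma\cup\{\diamond\}$ such that:
\begin{enumerate}
\item[(1)] $|h^\diamond(x)|=|h(x)|$ for every variable $x$;
\item[(2)] $h^\diamond(U')$ is a prefix of $h^\diamond(V)$;
\item[(3)] after this common prefix, each of $h^\diamond(U)$ and
$h^\diamond(V)$ has at most $\ell$ letters other than $\diamond$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:snapshot}]
Let step $\tau$ apply the substitution $\sigma_\tau$, remove the common
prefix $s_\tau$ with $|s_\tau|\le1$, and produce $(U_\tau,V_\tau)$. Put
$\theta_\tau=\sigma_\tau\circ\dots\circ\sigma_1$, $D_0=\eps$, and
$D_\tau=\sigma_\tau(D_{\tau-1})s_\tau$. By induction,
\[
 \theta_\tau(U)=D_\tau U_\tau,\qquad\theta_\tau(V)=D_\tau V_\tau .
\]
Let $h_\ell$ erase all variables, and put
$h_{\tau-1}=h_\tau\circ\sigma_\tau$. Then $h=h_0$ equals
$h_\tau\circ\theta_\tau$ for every $\tau$, and $h(U)=h_\ell(D_\ell)=h(V)$.

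Choose the least $\tau$ with $|h_\tau(D_\tau)|\ge|h(U')|$. We claim that
equality holds. This is clear for $\tau=0$. For $\tau>0$, both
$\sigma_\tau(D_{\tau-1})$ and $\theta_\tau(U')$ are prefixes of
$\theta_\tau(U)$. By minimality of $\tau$, the first has a shorter image
under $h_\tau$ than the second, so it is a proper prefix of the second.
Since $|s_\tau|\le1$, the word $D_\tau$ is a prefix of $\theta_\tau(U')$,
and the claim follows.

Let $\mu$ send each variable $x$ to $\diamond^{|h_\tau(x)|}$, and put
$h^\diamond=\mu\circ\theta_\tau$. Then (1) holds, and
$h^\diamond(U')=\mu(D_\tau)$ by the claim, which gives (2). The letters
counted in (3) are the constants of $U_\tau$ and of $V_\tau$. The path
removes all of them, at most one from each side per step.
\end{proof}

We next introduce the doubling words. With constants $e,b_0,b_1,\dots$ and
variables $x_j,x'_j$, put
\[
 A_i=eb_0\prod_{j=0}^{i-1}x_j\,e\,x'_j\,b_{j+1},\qquad
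 B_i=\prod_{j=0}^{i-1}x_jb_j,\qquad
 B'_i=\prod_{j=0}^{i-1}x'_jb_j .
\]
Every assignment $f$ satisfies
\begin{equation}\label{eq:doubling}
 |f(A_i)|=2+|f(B_i)|+|f(B'_i)|.
\end{equation}
If both $x_j$ and $x'_j$ have the value $e^{2^{j+1}-1}$ for all $j$, then
$A_i$, $B_{i+1}$, and $B'_{i+1}$ have the same value.

\begin{lemma}\label{lem:doubling}
Let $f$ be an assignment over any alphabet such that $f(B_r)$ and
$f(B'_r)$ are prefixes of $f(A_r)$. Then $f(A_r)$ contains only the
letters $e,b_0,\dots,b_r$, it contains $b_r$ only as its last letter, and
its length is at least $2^{r+1}$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
For $j<r$, the variables $x_j$ and $x'_j$ stand in $A_r$ at positions at
least $|f(A_j)|$. By hypothesis, their values also occur in $f(A_r)$ at
the positions $|f(B_j)|$ and $|f(B'_j)|$, which are smaller by
\eqref{eq:doubling}. Thus every letter supplied by a variable of $A_r$ has
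already appeared earlier in $f(A_r)$. The first occurrence of each letter
therefore comes from a constant of $A_r$. In particular, $b_i$ first
appears as the last letter of $f(A_i)$. This proves the first two claims.

For $i<r$, the words $f(B_{i+1})$ and $f(B'_{i+1})$ are prefixes of
$f(A_r)$ that end in $b_i$. Each is therefore at least as long as
$f(A_i)$. By \eqref{eq:doubling}, $|f(A_{i+1})|\ge2|f(A_i)|$, and
$|f(A_0)|=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Let $\mathcal R$ have two registers and the five tests
\[
 (0,A_r),\quad(0,B_{r+1}),\quad(0,B'_{r+1}),\quad(1,x_r),\quad(1,x'_r).
\]
For $j<r$, the occurrences of $x_j$ are followed by $e$ and $b_j$, and
those of $x'_j$ by $b_{j+1}$ and $b_j$. The occurrences of $x_r$, and
those of $x'_r$, are followed by $b_r$ and the marker $a_2$. So
$\mathcal R$ is anchored. It is solved by the values given above, and
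hence $E_{\mathcal R}$ is satisfiable by Lemma~\ref{lem:complete}. Here
$n=2$, $m=5$, and $k=O(r)$, so the size and the alphabet of
$E_{\mathcal R}$ are $O(r)$.

Take an accepting path of length $\ell$. Let $\alpha'$ be the prefix of
$\widetilde\alpha$ that ends with the third test word. Apply
Lemma~\ref{lem:snapshot} with $U'=\beta z\alpha'$ to obtain $h$ and
$h^\diamond$. Part (2) of that lemma gives
$h^\diamond(\beta z)=h^\diamond(z\gamma)$ and shows that
$h^\diamond(\alpha')$ is a prefix of $h^\diamond(z)$. Put
$f=\pi\circ h^\diamond$. Lemma~\ref{lem:power} applies to both $h$ and
$h^\diamond$, with the same $g$, because their values have the same
lengths. In particular, $f(z)$ is a power of a word of length $g$. Let $W$
be the periodic extension of that word.

Apply Lemma~\ref{lem:rigid} to $\pi\circ h$. The first three test words
start in $\alpha$ at positions congruent modulo $g$, and so do the last
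two. These positions are the same under $f$. The first three test words
lie within $\alpha'$, so $f(A_r)$, $f(B_{r+1})$, and $f(B'_{r+1})$ occur
in $W$ at congruent positions. Together with \eqref{eq:doubling}, this
shows that $f(B_r)$ and $f(B'_r)$ are prefixes of $f(A_r)$.

By Lemma~\ref{lem:doubling}, $f(A_r)$ is a factor of $W$ of length at
least $2^{r+1}$ that does not contain $\diamond$. Its last letter does not
appear earlier in it, so its length is at most $g$. Consequently every
factor of $W$ of length $g$ has at least $2^{r+1}$ letters other than
$\diamond$.

The last two test words start after $\alpha'$, at distinct positions that
are congruent modulo $g$. Hence at least $g$ letters of $h^\diamond(z)$
follow its prefix $h^\diamond(\alpha')$. These letters form the part of
$h^\diamond(z\gamma z)$ after $h^\diamond(U')$.
Lemma~\ref{lem:snapshot}(3) now gives $\ell\ge2^{r+1}$.
\end{proof}

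\section{Equations with a linear side}\label{sec:linear}

We now keep the right side linear and relax the restrictions on the left.
The upper bound rests on the following result of Day and Manea, in the
form recorded in~\cite[Section~3.4]{yonemoto}.

\begin{lemma}[{\cite[proof of Theorem~8.11]{day_manea}}]\label{lem:regular}
There is an absolute constant $C_1$ with the following property. If a
regular equation of size $s$ reaches another equation by
length-preserving steps, then it does so in at most $C_1s^{11}$ such
steps.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
(1) We may assume $N\ge1$. We claim that, in every reachable equation
$(L,R)$, each variable that occurs has type $(1,1)$, $(0,1)$, or $(c,0)$
with $1\le c\le N$. This is true initially, and erasure and cancellation
preserve it. An extension $x\mapsto yx$ of a variable of type $(i,j)$
changes the numbers of occurrences of $y$ on the two sides by $i-1$ and
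$j-1$, and changes no other count. Only the type $(c,0)$ can increase a
count. In that case $y$ begins the right side. If $y$ is a variable, its
type is $(0,1)$ or $(1,1)$ before the step and $(c-1,0)$ or $(c,0)$
afterwards. This proves the claim.

Consider the potential $\Phi(L,R)=|L|+N|R|$, which is initially at most
$N^2$. Extending a shared variable leaves it unchanged. Extending a
variable of type $(0,1)$ changes it by $-1$, and extending one of type
$(c,0)$ changes it by $c-1-N\le-1$. Erasure and cancellation decrease it.
Hence all reachable equations have size at most $N^2$, and any path in the
Nielsen graph has at most $N^2$ steps that do not extend a shared
variable.

These steps split the path into at most $N^2+1$ segments of extensions of
shared variables. Within a segment, the type of every variable is fixed.
As in~\cite{yonemoto}, replace the variables repeated on the left by
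distinct new constants. This gives a regular equation, whose
length-preserving steps are exactly its extensions of shared variables.
Such an extension acts in the same way whether its prefix symbol is a
variable or a constant. So the sequences of these extensions before and
after the replacement correspond one to one. By Lemma~\ref{lem:regular},
each segment can be replaced by one of length at most $C_1N^{22}$ with the
same endpoints. The diameter is therefore $O(N^{24})$.

By Lemma~\ref{lem:acceptance}, a shortest accepting path is a certificate
of polynomial size. The class contains the regular equations, which are
NP-hard~\cite{hardness_simple}.

(2) Identify $x'_j$ with $x_j$ in the doubling words, and take the
equation $A_{r+1}=B_{r+2}$, that is,
\[
 eb_0\,x_0ex_0\,b_1\,x_1ex_1\,b_2\cdots x_rex_r\,b_{r+1}
 =x_0b_0\,x_1b_1\cdots x_{r+1}b_{r+1}.
\]
It has the stated size, alphabet, and occurrence counts, and
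$x_j\mapsto e^{2^{j+1}-1}$ solves it. Given an accepting path of length
$\ell$, apply Lemma~\ref{lem:snapshot} with $U'=A_r$, and put
$f=h^\diamond$. Both $f(A_r)$ and the shorter word $f(B_r)$ are prefixes
of $f(B_{r+2})$, so Lemma~\ref{lem:doubling} applies.

The prefix $f(B_r)f(x_r)b_r$ of $f(B_{r+2})$ ends in $b_r$, and so is at
least as long as $f(A_r)$. By \eqref{eq:doubling}, the value $f(x_r)$
therefore begins with
\[
 |f(A_r)|-|f(B_r)|-1=\tfrac12|f(A_r)|\ge2^r
\]
letters of $f(A_r)$, none of which is $\diamond$. Since $x_r$ occurs on
the left side after $A_r$, Lemma~\ref{lem:snapshot}(3) gives $\ell\ge2^r$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Adding one variable occurrence to a quadratic equation with a linear right
side can leave that class in four ways. The variable concerned then has
type $(3,0)$, $(1,2)$, $(2,1)$, or $(0,2)$.

Type $(3,0)$ preserves polynomial diameter and NP membership, by
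Theorem~\ref{thm:linear}(1). Type $(1,2)$ is the type of $z$ in our
construction. It makes satisfiability as hard as for arbitrary word
equations and can force exponentially long accepting paths.

We have not settled the other two cases. With type $(0,2)$ the equation is
still quadratic, and our lower bounds do not apply. For type $(2,1)$,
Theorem~\ref{thm:linear}(2) uses linearly many such variables, and we do
not know whether one is enough. We also do not know whether arbitrary word
equations reduce in polynomial time to equations with a linear side.

\section*{AI Usage Disclosure}
The results and text of this paper were produced by an AI system, Claude.
The proofs have not been checked with a proof assistant.

\begin{thebibliography}{99}

\bibitem{day_manea}
J.~D. Day and F.~Manea.
On the structure of solution-sets to regular word equations.
\emph{Theory of Computing Systems} 68, 2024.

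\bibitem{hardness_simple}
J.~D. Day, F.~Manea, and D.~Nowotka.
The hardness of solving simple word equations.
In \emph{MFCS}, 2017. arXiv:1702.07922.

\bibitem{jez}
A.~Je\.z.
Word equations in non-deterministic linear space.
\emph{Journal of Computer and System Sciences} 123, 2022.

\bibitem{kmp}
J.~Karhum\"aki, F.~Mignosi, and W.~Plandowski.
The expressibility of languages and relations by word equations.
\emph{Journal of the ACM} 47(3), 2000.

\bibitem{lin_majumdar}
A.~W. Lin and R.~Majumdar.
Quadratic word equations with length constraints, counter systems, and
Presburger arithmetic with divisibility.
\emph{Logical Methods in Computer Science} 17(4), 2021.

\bibitem{makanin}
G.~S. Makanin.
The problem of solvability of equations in a free semigroup.
\emph{Matematicheskii Sbornik} 103, 1977.

\bibitem{plandowski}
W.~Plandowski.
Satisfiability of word equations with constants is in PSPACE.
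\emph{Journal of the ACM} 51(3), 2004.

\bibitem{plandowski_rytter}
W.~Plandowski and W.~Rytter.
Application of Lempel--Ziv encodings to the solution of word equations.
In \emph{ICALP}, 1998.

\bibitem{robson_diekert}
J.~M. Robson and V.~Diekert.
On quadratic word equations.
In \emph{STACS}, 1999.

\bibitem{saarela}
A.~Saarela.
Mapping words to powers by morphisms.
arXiv:2503.00960, 2025.

\bibitem{yonemoto}
Y.~Yonemoto.
Quadratic word equations with a linear side: polynomial Nielsen graph
diameter and NP-completeness.
arXiv:2609.21785, 2026.

\end{thebibliography}
\end{document}
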